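# Clustering Noisy Logconcave Mixtures Separated in Mean or in Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

We give algorithms that learn to classify points from a mixture of logconcave distributions in $\mathbb R^n$ when an adversary supplies some of the samples. Let $w$ be the smallest mixing weight, and let $\sigma_i$ be the unknown largest directional standard deviation of component $i$. For every fixed $t$, a polynomial algorithm succeeds if each pair of components has means $\tilde O(w^{-1/t})(\sigma_i+\sigma_j)$ apart, or has standard deviations that differ by a factor $\tilde O(w^{-1-1/t})$. In the second case, one component may lie inside the other. The noise rate may be $(1-\gamma)w$ for any constant $\gamma>0$, whereas rate $w$ is impossible. In quasi-polynomial time, the required distance falls to the optimal $O(\log(1/w))(\sigma_i+\sigma_j)$. A second algorithm allows arbitrary weights and any noise rate $\epsilon$, at a cost of $O(\epsilon)$ in the error. Both rest on a form of Robust PCA that solves one convex program and removes no outliers.

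## 1 Introduction

Mixture models give clustering a precise goal. Each data point comes from one of several unknown distributions, and we want to tell which. Real data also contain points that come from none of them. Brubaker [5] showed that well-separated logconcave components can still be told apart when such points are placed maliciously. This paper determines the best possible separation and noise rate for that problem, and extends the guarantee to components whose means are not separated at all.

We use the model of [5]. There are at most $k$ components $F_i$, each with a logconcave density on $\mathbb R^n$. Each draw is independently a sample from $F_i$ with probability $w_i$, and a noise point otherwise. The source is *$\epsilon$-noisy* if $1-\sum_i w_i\le\epsilon$. Points are drawn in batches. The adversary chooses the noise points of a batch knowing the mixture and everything drawn so far, including the rest of that batch. The goal is a partition $\{V_i\}$ of $\mathbb R^n$ such that, after relabeling, $V_i$ holds nearly all of $F_i$.

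The main difficulty is that there is no common scale. A set of points of a given width may be one component, a fragment of a wider component, or a union of narrower ones. Moment upper bounds do not distinguish these cases, so we also use the fact that a logconcave distribution has no gaps.

### 1.1 Results

Let $\mu_i$ be the mean of $F_i$ and $\sigma_i^2$ the largest eigenvalue of its covariance. Let $w$ be a lower bound on the weights, $\eta$ the classification error and $\delta$ the failure probability. The main theorem of [5] requires $\|\mu_i-\mu_j\|\ge\alpha(\sigma_i+\sigma_j)$ for all pairs, with

$$\alpha=O\Big(k^{3/2}w^{-1}\log\frac{nk}{w\delta\eta}\Big),\qquad \epsilon=\Omega\Big(w\log^{-2}\frac{nk}{w\delta\eta}\Big),$$

and uses $\tilde O(nk/w)$ samples. We work under a weaker form of separation.

**Definition 1.** Components $i,j$ are *distant* if $\|\mu_i-\mu_j\|\ge\alpha(\sigma_i+\sigma_j)$. Component $j$ is *finer* than $i$, and $i$ is *coarser* than $j$, if $\sigma_i\ge\beta\sigma_j$. The mixture is *$(\alpha,\beta)$-separated* if in every pair the components are distant or one is finer than the other.

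Logarithms written $\log$ have base 2, and arithmetic on reals has unit cost.

**Theorem 1.** *Let $w,\gamma,\eta,\delta\in(0,1/2]$, let $k\le 1/w$, and let $1\le t\le\lceil\log(1/w)\rceil$ be an integer. There exist*

$$\alpha=O\Big(\frac{w^{-1/t}}{\gamma}\log\frac1{\gamma\eta w}\Big),\qquad \beta=O\Big(\frac{\alpha}{w}+\frac{\alpha k}{\gamma\eta}\log\frac1{\gamma\eta w}\Big)$$

*and an algorithm with the following guarantee. Suppose that the mixture is $(\alpha,\beta)$-separated, that every $w_i\ge w$, and that $\epsilon\le(1-\gamma)w$. The algorithm draws*

$$O\Big(\frac{n^t}{w}+\frac{k}{\gamma^2w}\log\frac{\alpha}{w\delta}\Big)$$

*samples and runs in time polynomial in this number. With probability $1-\delta$, it returns a partition with exactly one set $V_i$ per component, and $F_i(V_i)\ge1-\eta$ for every $i$.*

The number of components need not be known, since $k=\lfloor 1/w\rfloor$ is always valid. For constant $\gamma$, the theorem has these consequences.

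- The case $t=1$ removes $k^{3/2}$, $n$ and $\delta$ from the separation in [5]. It allows $\epsilon=0.99w$ and uses $\tilde O((n+k)/w)$ samples.
- Larger constant $t$ reduces $\alpha$ to any fixed power of $1/w$, times a logarithm, in polynomial time.
- The case $t=\lceil\log(1/w)\rceil$ gives $\alpha=O(\log(1/(w\eta)))$ in quasi-polynomial time.
- It suffices that $\|\mu_i-\mu_j\|\ge\alpha(\beta+1)\min(\sigma_i,\sigma_j)$ for all pairs. For constant $\eta$, this is $\tilde O(w^{-1-2/t})$ times the *smaller* standard deviation.

When the noise outweighs a component, that component can be lost. The total loss is nevertheless proportional to the noise.

**Theorem 2.** *Let $\eta,\delta\in(0,1/2]$ and let $1\le t\le\lceil\log(k/\eta)\rceil$ be an integer. There exist $\alpha=O((k/\eta)^{1/t}\log(k/\eta))$, $\beta=O(\alpha^2(k/\eta)^4)$ and an algorithm running in time $\mathrm{poly}(n^t,k/\eta,\log(1/\delta))$ with the following guarantee. For any $(\alpha,\beta)$-separated mixture, any weights and any unknown $\epsilon$, it returns a partition into $k$ possibly empty sets that with probability $1-\delta$ satisfies*

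$$\sum_i w_i\,(1-F_i(V_i))\le\eta+O(\epsilon).$$

In both theorems, a new point can be classified within the stated time. The next proposition shows that the logarithmic $\alpha$ and the term $O(\epsilon)$ are optimal up to constants, and that the noise threshold $w$ is exact. For $w=\Theta(1/k)$, small $\eta$, constant $\gamma$ and the largest $t$, it also shows that $\beta$ in Theorem 1 is optimal up to logarithmic factors.

**Proposition 3.** *Let $k\ge2$ and $\eta\le1/4$.*

1. *There is a noiseless mixture with weights $1/k$, all of whose pairs are distant with $\alpha=\Omega(\log(k/\eta))$, for which every partition misclassifies mass more than $\eta$.*
2. *Let $\epsilon=w=1/(k+1)$. For every $\alpha$ and every algorithm returning $k$ sets, there is an instance with all pairs distant on which, with probability at least $1/3$, some component has $F_i(V_i)\le1/2$.*
3. *There is a $(\frac1{3\eta},\frac{k-1}{4\eta})$-separated mixture for which no partition has $F_i(V_i)\ge1-\eta$ for all $i$.*

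### 1.2 Previous Work

Spectral algorithms for noiseless logconcave mixtures were given by Kannan, Salmasian and Vempala [18] and by Achlioptas and McSherry [1]. Arora and Kannan [2] treated noiseless Gaussians, including some nested ones.

The closest work is that of Diakonikolas, Kane, Lee and Pittas [9]. They assume only bounded covariances, require separation $O(w^{-1/2})(\sigma_i+\sigma_j)$, and tolerate noise at a small constant times $w$. For general weights, their output may split a component. They exclude this under an extra condition, which they verify for well-conditioned logconcave distributions in high dimension. Theorem 1 goes below the exponent $1/2$ as soon as $t\ge3$, and it does so for all logconcave components and all weights.

Separation $k^{O(1/t)}$ was first reached by Hopkins and Li [16], Kothari and Steinhardt [20], and Diakonikolas, Kane and Stewart [11]. Storozhenko [23] recently proved the moment certificates that extend [16, 20] to all logconcave distributions without dependence on $n$. For general covariances, these results measure separation against one common bound, in effect $\max_i\sigma_i$. Dmitriev et al. [12] allow noise exceeding $w$, again at a common scale, and return a list of means. Li and Liu [21] reach nearly logarithmic separation in polynomial time for noiseless translates of one known distribution. In general, Diakonikolas, Kane, Pittas and Zarifis [10] show that statistical query algorithms need complexity $n^{\Omega(t)}$ at separation $k^{1/t}$. This is evidence that our exponent has the right order.

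Bakshi and Kothari [3] and Diakonikolas, Hopkins, Kane and Karmalkar [7] robustly cluster Gaussians that are separated in total variation, which includes nested ones. The exponent in their running times grows with $k$. For fixed $t$, ours does not.

We borrow several ideas. The relaxation of directions is from [20], and its use on pairwise differences appears in [8]. Our logarithmic objective is that of proportional fairness [19], and it resembles Tyler's scatter estimator [24]. Guessing scales from pairwise distances and scanning them upward follows [9], and our ring test is a radial analogue of the valleys of [5]. Algorithm 3 uses shared neighbors [17] and a densest-first rule in the manner of [6]. The analytic inputs are the dilation inequality [15, 22] and two recent preprints: [23], and the proof of the Kannan–Lovász–Simonovits conjecture in [4].

## 2 Algorithm

The algorithm first learns a seminorm $q$ in which each component has radius comparable to its own $\sigma_i$ and distant means stay far apart. It then clusters using $q$-distances alone. All balls are taken in this seminorm:

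$$B(z,r)=\{x:q(x-z)\le r\}.$$

The letters $c,C$ denote positive absolute constants, which may change from line to line. The parameters are as follows, where $C_w$ and $C_\alpha$ are large constants.

| | Algorithm 2 | Algorithm 3 |
|---|---|---|
| $w$ | given | $\eta/(C_wk)$ |
| $K$ | $200/\gamma$ | $100$ |
| $\theta$ | $\gamma\eta w/100$ | $w/1000$ |
| $b$ | $3k\Lambda\alpha/\gamma$ | $\alpha/(w\theta)$ |
| $\beta$ | $\alpha/w+2b/\eta$ | $51Kb^2$ |
| $m_X$ | $Ck\gamma^{-2}w^{-1}\log(\alpha/(w\delta))$ | $C(w\theta)^{-2}((n+1)^{2t}+\log(k/\delta))$ |

In both cases,

$$\Lambda=2\log\frac1\theta,\quad \alpha=C_\alpha Kw^{-1/t}\Lambda,\quad m_Y=\frac Cw\log\frac k\delta,\quad m_Z=\frac Cw\Big(n^t+\log\frac1{w\delta}\Big).$$

Note that $t\le\Lambda$.

### 2.1 Robust PCA

Ordinary PCA finds the unit vector $v$ that maximizes $\sum_y(v\cdot y)^2$ over pairwise differences $y$. A few long differences can dictate the answer. We sum logarithms instead, so that the lengths of the differences no longer matter. We also replace the sphere by a convex set.

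Let $\mathcal L$ be the set of linear functionals $L$ on forms of degree $2t$ in $v\in\mathbb R^n$ such that $L(\|v\|^{2t})=1$ and $L(f^2)\ge0$ for every form $f$ of degree $t$. It contains the evaluation $L_u$ at every unit vector $u$. Put

$$q_L(x)=L\big((v\cdot x)^{2t}\big)^{1/(2t)}.$$

**Algorithm 1: Robust PCA**

1. Draw batches $Z,Z'$ of $m_Z$ points each. Let $D$ be the multiset of nonzero differences $x-x'$ with $x\in Z$ and $x'\in Z'$.
2. Find $L\in\mathcal L$ that maximizes $\Phi(L)=m_Z^{-2}\sum_{y\in D}\ln L((v\cdot y)^{2t})$ to within $\tau=w^2/400$.
3. Return $q=q_L$.

Step 2 maximizes a concave function over a bounded set given by a semidefinite constraint of order at most $n^t$. Scaling each $y$ to unit length only shifts $\Phi$. The average $L_0$ over the sphere lies in the relative interior of $\mathcal L$ and has $L_0((v\cdot y)^{2t})\ge n^{-t}$. Restricting to $(1-\tau/4)\mathcal L+(\tau/4)L_0$ costs at most $\tau/2$ and keeps the argument of each logarithm in $[\tau n^{-t}/4,1]$. The ellipsoid method [14] therefore takes time $\mathrm{poly}(m_Z)$.

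### 2.2 Clustering Noisy Mixtures

A *candidate* is a pair $(z,r)$. Its *core* is $B(z,r/K)$ and its *ring* is $B(z,r)\setminus B(z,r/K)$. We accept a candidate if its core is too heavy to be noise and its ring is light. Components already found at much smaller scales are masked, so that they do not hide a component surrounding them.

**Algorithm 2: Cluster Noisy Mixture**

1. Run Robust PCA. Draw a batch $Y$ of $m_Y$ points, and then a batch $X$ of $m_X$ points. Let $P$ be the empirical distribution of $X$.
2. Form the candidates $(y,2^sq(y-y'))$ for $y,y'\in Y$ with $q(y-y')>0$ and integers $0\le s\le\log(4\alpha)$.
3. Examine the candidates $(z,r)$ in order of increasing $r$. Call a previously accepted $(z',r')$ *tiny* if $r'\le r/b$. Let $U$ be the union of $B(z',\Lambda r')$ over the tiny ones. Accept $(z,r)$ if
   - (a) $q(z-z')>r+r'$ for every accepted $(z',r')$ that is not tiny,
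   - (b) $P(\text{core}\setminus U)\ge(1-\gamma/2)w$, and
   - (c) $P(\text{ring}\setminus U)\le2w$.
4. Call an accepted $(z,r)$ *eligible* for $x\in\mathbb R^n$ if $q(x-z)\le\Lambda r$. Assign $x$ to the eligible candidate with the least *score* $q(x-z)+r$. If there is none, assign $x$ to the first accepted candidate.

### 2.3 Clustering with Heavy Noise

Heavy noise can fill a core by itself. In this case we let each point select its own neighborhood in the sample, and we group points whose neighborhoods agree. Agreement is measured by the Jaccard metric $d(S,S')=|S\triangle S'|/|S\cup S'|$. Different draws count as different elements.

**Algorithm 3: Cluster with Heavy Noise**

1. Run Robust PCA. Draw a batch $X$ of $m_X$ points, with empirical distribution $P$.
2. For $x\in\mathbb R^n$, define a set $S(x)\subseteq X$ as follows.
   - (a) Let $\rho(x)=\min\{r:P(B(x,r))\ge w/2\}$. Let $X_x=\{y\in X:\rho(y)\ge\rho(x)/b\}$, and let $P_x$ be the restriction of $P$ to $X_x$, not renormalized.
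   - (b) Let $r(x)$ be the least $r$ with $P_x(B(x,r))\ge w/2$ and $P_x(B(x,Kr))\le2P_x(B(x,r))$.
   - (c) Let $S(x)=X_x\cap B(x,20Kr(x))$. If no such $r$ exists, let $S(x)=X$.
3. Draw a batch $Y$ of $m_Y$ points. Call $y,y'\in Y$ *neighbors* if $d(S(y),S(y'))\le0.02$.
4. Scan $Y$ in decreasing order of the number of neighbors. Keep $y$ if $d(S(y),S(y'))>0.2$ for every $y'$ kept earlier. The first $k$ kept points, or all of them if there are fewer, are the *centers*.
5. Assign $x$ to the center $y$ that minimizes $d(S(x),S(y))$.

In step 2b, it suffices to try the distances from $x$ to $X_x$, because lowering $r$ to the nearest such distance preserves both conditions.

## 3 Preliminaries

Write $F=\sum_iw_iF_i$. Call component $i$ *heavy* if $w_i\ge w$. In Theorem 1, every component is heavy.

### 3.1 Relaxed Directions

**Proposition 4.** *For every $L\in\mathcal L$, the function $q_L$ is a seminorm and $q_L(x)\le\|x\|$.*

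*Proof.* For $s\in(0,1)$, the binary form $s^{1-2t}A^{2t}+(1-s)^{1-2t}B^{2t}-(A+B)^{2t}$ is nonnegative by convexity, and is therefore a sum of squares. Substitute $A=v\cdot x$ and $B=v\cdot y$, apply $L$, and take the infimum over $s$. This gives the triangle inequality.

If $A$, $B$ and $A-B$ are nonnegative quadratic forms, then

$$A^t-B^t=(A-B)\sum_{a<t}A^aB^{t-1-a}\tag{1}$$

is a sum of squares. Taking $A=\|x\|^2\|v\|^2$ and $B=(v\cdot x)^2$ gives $q_L(x)\le\|x\|$. □

**Theorem 5.** *Let $x$ be logconcave with mean $\mu$ and covariance $\Sigma\preceq\sigma^2I$.*

1. *(Storozhenko [23, Theorem 1.1].) The form $(Ct)^{2t}(v^T\Sigma v)^t-E(v\cdot(x-\mu))^{2t}$ is a sum of squares.*
2. *(Bizeul, Klartag and Lehec [4, Theorem 1.1], with [13].) For every 1-Lipschitz $f$ and every $u>0$, we have $\Pr[f(x)>Ef(x)+C\sigma u]\le2e^{-u}$.*

Part 1 and Eqn. 1 give $E\,q_L(x-\mu)^{2t}\le(Ct\sigma)^{2t}$. Part 2 applies by Proposition 4. So there is an absolute constant $C_R$ such that, for every $L$ and every $i$,

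$$F_i(B(\mu_i,R_i))\ge1-\theta,\qquad\text{where }R_i=C_R\Lambda\sigma_i.\tag{2}$$

Thus no seminorm in our family makes a component too wide. Robust PCA must find one that shrinks nothing too much.

**Definition 2.** The seminorm $q=q_L$ is *good* if the following hold for all heavy $i,j$.

1. $F_i(B(z,r))\le\alpha r/(12KR_i)$ for every $z$ and $r$.
2. If $i,j$ are distant, then $q(\mu_i-\mu_j)>50K(R_i+R_j)$.

### 3.2 Growth of Balls

**Theorem 6** (Lovász and Simonovits [22], Guédon [15])**.** *Let $Q$ be a logconcave distribution and $A$ a closed convex set symmetric about the origin. For $s\ge1$, we have $1-Q(sA)\le(1-Q(A))^{(s+1)/2}$.*

Translation preserves logconcavity, so this applies to balls with any center.

**Lemma 7.** *Let $Q$ be logconcave, let $z$ be any point, and put $p(r)=Q(B(z,r))$.*

1. *If $p(r)\ge1/2$ and $s\ge1$, then $p(sr)\ge1-2^{-s/2}$.*
2. *If $a>0$ and $p(a)\le1/2$, then $p(r)\le2r/a$ for all $r$.*
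3. *If $0<r\le a\le a'$ and $p(a')\le1/2$, then $p(a')-p(a)\ge\frac{a'-a}{8r}\,p(r)$.*

*Proof.* Item 1 is immediate from Theorem 6. Put $G=-\ln(1-p)\ge p$. The theorem says that $G(a')\ge\frac{a+a'}{2a}G(a)$ for $0<a\le a'$. In particular, $G(a)\ge\frac a{2r}G(r)$ for $r\le a$. This gives item 2, which is trivial when $r>a$. For item 3,

$$2(p(a')-p(a))\ge G(a')-G(a)\ge\frac{a'-a}{2a}G(a)\ge\frac{a'-a}{4r}p(r).\qquad\square$$

Markov's inequality and item 1 give Eqn. 2 with $R_i$ larger by a factor $O(t)$, without using [4]. For constant $t$, our results therefore do not depend on that paper.

### 3.3 Properties of Sample Sets

In Algorithm 2, a *test set* is the core or ring of a candidate, minus the balls $B(z',\Lambda r')$ of at most $k$ candidates.

**Lemma 8.** *Assume the hypotheses of Theorem 1, and let $q$ be good. With probability $1-\delta/2$, the following hold.*

1. *Each component $i$ has a candidate $(y_i,r_i^*)$ with $y_i\in B(\mu_i,R_i)$ and $2KR_i\le r_i^*<4KR_i$. We fix one and call it the reference candidate of $i$.*
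2. *For every test set $A$, if $P(A)\ge(1-\gamma/2)w$ then $F(A)\ge\gamma w/4$, and if $P(A)\le2w$ then $F(A)<5w/2$.*
3. *For every test set $A$, if $F(A)\ge(1-\gamma/4)w$ then $P(A)\ge(1-\gamma/2)w$, and if $F(A)\le w/2$ then $P(A)\le2w$.*

*Proof.* By Eqn. 2 and goodness, two independent points $y,y'$ from $F_i$ lie in $B(\mu_i,R_i)$ and satisfy $q(y-y')>KR_i/\alpha$ with probability at least $1-2\theta-1/12$. So with probability $1-\delta/4$, the batch $Y$ contains such a pair for every $i$. The least $s$ with $2^sq(y-y')\ge2KR_i$ gives item 1.

Now fix $Y$. If there are $M$ candidates, there are at most $2(M+1)^{k+1}$ test sets. Let $\hat F$ be the part of $P$ carried by non-noise points. By Chernoff and union bounds, with probability $1-\delta/4$ the noise has mass at most $(1-7\gamma/8)w$, and every test set satisfies

$$|\hat F(A)-F(A)|\le\tfrac\gamma8\max(F(A),w).$$

Items 2 and 3 follow from $\hat F(A)\le P(A)\le\hat F(A)+(1-7\gamma/8)w$. □

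## 4 Analysis

Section 4.1 shows that Robust PCA returns a good seminorm. Section 4.2 shows that Algorithm 2 then accepts exactly one candidate per component, and Section 4.3 proves Theorem 1. The last two sections prove Theorem 2 and Proposition 3.

### 4.1 Robust PCA

The following lemma needs no bound on the noise rate.

**Lemma 9.** *With probability $1-\delta/2$, Robust PCA returns a good seminorm.*

*Proof.* We use two claims, which are proved afterward. The first says that no single direction does much better than $q$ on many differences.

**Claim 10.** *For every unit vector $u$, fewer than $\tau m_Z^2$ of the $y\in D$ satisfy $(u\cdot y)^{2t}>(7/\tau)\,q(y)^{2t}$.*

Let $m_0=\lceil wm_Z/2\rceil$. For heavy $i,j$, possibly equal, let $D_{ij}$ consist of the $m_0^2$ differences between the first $m_0$ points from $F_i$ in $Z$ and the first $m_0$ points from $F_j$ in $Z'$. Let $\Pr_{ij}$ refer to $y=x-x'$, where $x\sim F_i$ and $x'\sim F_j$ are independent.

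**Claim 11.** *With probability $1-\delta/2$, all the sets $D_{ij}$ exist and have the following property. For every form $f$ of degree $t$ and every $h>0$, the fraction of $y\in D_{ij}$ with $|f(y)|\ge h$ is within $0.01$ of $\Pr_{ij}[|f(y)|\ge h]$.*

Assume this event and fix $i,j$. Let $u$ be a unit vector maximizing $E_{ij}(u\cdot y)^2$, and call the maximum $s^2$. Then $s\ge\max(\|\mu_i-\mu_j\|,\sigma_i)$.

The variable $u\cdot y$ is logconcave, so we may apply Lemma 7 on the line. By item 1, the median of $|u\cdot y|$ is $\Omega(s)$. By item 2, $\Pr_{ij}[|u\cdot y|\ge cs]\ge0.99$. Claim 11 with $f=(u\cdot y)^t$ shows that $|u\cdot y|\ge cs$ on at least a $0.98$ fraction of $D_{ij}$. Since $|D_{ij}|\ge100\tau m_Z^2$, Claim 10 shows that at least a $0.97$ fraction of $D_{ij}$ satisfies

$$q(y)\ge a:=(\tau/7)^{1/(2t)}cs\ge cw^{1/t}s/53.$$

To pass from the sample to the distribution, we represent $q$ by a random form. Associate a centered Gaussian variable with each monomial of degree $t$ in $v$, taking the covariance of two monomials to be $L$ of their product. This matrix is positive semidefinite because $L\in\mathcal L$. Replacing the monomials in $(v\cdot y)^t$ by these variables gives a random form $f$ of degree $t$ with $f(y)\sim N(0,q(y)^{2t})$.

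The event $|f(y)|\ge a^t/100$ has probability at least $0.99$ when $q(y)\ge a$, and at most $0.01$ when $q(y)\le a/1000$. Averaging Claim 11 over $f$ gives

$$\Pr\nolimits_{ij}[q(y)>a/1000]\ge0.97\cdot0.99-0.01-0.01>0.9.\tag{3}$$

Take $i=j$. Two points of $B(z,a/2000)$ are within $a/1000$ of each other, so Eqn. 3 gives $F_i(B(z,a/2000))^2\le0.1$. By item 2 of Lemma 7,

$$F_i(B(z,r))\le\frac{Cr}{w^{1/t}\sigma_i}=\frac{CC_R\Lambda r}{w^{1/t}R_i}.$$

For large $C_\alpha$, this is item 1 of Definition 2.

Now take $i,j$ distant. With positive probability, the event in Eqn. 3 occurs together with $x\in B(\mu_i,R_i)$ and $x'\in B(\mu_j,R_j)$. Hence

$$q(\mu_i-\mu_j)\ge cw^{1/t}\alpha(\sigma_i+\sigma_j)-R_i-R_j.$$

For large $C_\alpha$, this exceeds $50K(R_i+R_j)$. □

*Proof of Claim 10.* The functional $L'=(L+\tau L_u)/(1+\tau)$ belongs to $\mathcal L$. If the claim failed for $u$, then

$$\Phi(L')-\Phi(L)\ge m_Z^{-2}\sum_{y\in D}\ln\Big(1+\tau\frac{(u\cdot y)^{2t}}{q(y)^{2t}}\Big)-\ln(1+\tau)\ge\tau\ln8-\tau>\tau.$$

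This contradicts the choice of $L$. □

*Proof of Claim 11.* Regard each component as supplying an independent infinite stream of samples to each batch. By a Chernoff bound, with probability $1-\delta/4$ both batches use at least $m_0$ points of every heavy stream.

Each set $\{|f|\ge h\}$ is a union of two halfspaces in the monomials of degree $t$, so these sets have VC dimension $O(n^t)$. The $m_0^2$ pairs split into $m_0$ perfect matchings, each of which gives $m_0$ independent differences. By the VC inequality and convexity of the supremum, the expected largest deviation on $D_{ij}$ is $O(\sqrt{n^t/m_0})\le0.005$.

Changing one of the $2m_0$ points changes the largest deviation by at most $1/m_0$. By McDiarmid's inequality, it exceeds $0.01$ with probability at most $e^{-cm_0}$. A union bound over at most $w^{-2}$ pairs $(i,j)$ completes the proof. □

### 4.2 Partitioning Components

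In this section, we assume the hypotheses of Theorem 1, that $q$ is good, and that the conclusions of Lemma 8 hold. The first lemma shows that Algorithm 2 accepts nothing spurious. The second shows that it misses nothing.

**Lemma 12.** *Whenever a candidate $(z,r)$ is accepted, it can be given an owner. This is a component $i$ that owns no earlier candidate and has $F_i(B(z,r))>1/2$.*

*Proof.* We use induction. The earlier accepted candidates have distinct owners, so there are at most $k$ of them, and the sets in step 3 are test sets. Suppose that $(z,r)$ is accepted and has no possible owner. Let $J$ be the set of owners of tiny candidates.

For $j\in J$, item 1 of Lemma 7 gives $F_j(U)\ge1-2^{-\Lambda/2}=1-\theta$. Test (b) and Lemma 8 therefore imply

$$\sum_{j\notin J}w_jF_j(\text{core})\ge\gamma w/4-\theta\ge\gamma w/5.$$

Every $j\notin J$ has $F_j(B(z,r))\le1/2$. This follows from test (a) if $j$ is already an owner, and from our supposition otherwise.

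On each ball of $U$, the values of $q(x-z)$ lie in an interval of length at most $2\Lambda r/b$. These intervals have total length at most $2k\Lambda r/b\le r/4$. Removing them from $(r/K,r]$ leaves intervals of total length at least $r/2$. Apply item 3 of Lemma 7 to each remaining interval, with inner radius $r/K$. For $j\notin J$, this gives

$$F_j(\text{ring}\setminus U)\ge\frac K{16}F_j(\text{core}).$$

Thus $F(\text{ring}\setminus U)\ge K\gamma w/80=5w/2$. This contradicts test (c) and Lemma 8. □

**Lemma 13.** *Every component $i$ owns a candidate $(z_i,r_i)$, and*

$$r_i\le r_i^*<4KR_i,\qquad q(z_i-\mu_i)\le5KR_i.\tag{4}$$

*Proof.* We show that $i$ is an owner once its reference candidate has been examined. This gives the first bound. The second follows because $B(z_i,r_i)$ must meet $B(\mu_i,R_i)$.

We use induction in the order of the scan. Suppose that $i$ is not yet an owner when $(y_i,r_i^*)$ is reached. Every current owner $j$ satisfies Eqn. 4, either by induction or because the scan has not yet reached its reference candidate. Note that $B(y_i,r_i^*)\subseteq B(\mu_i,5KR_i)$. Each $j\ne i$ falls under at least one of three cases.

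*Case 1: $j$ is distant from $i$.* By goodness, $B(y_i,r_i^*)$ misses $B(\mu_j,R_j)$, so it has $F_j$-mass at most $\theta$. If $j$ is an owner, Eqn. 4 also gives $q(y_i-z_j)>r_i^*+r_j$.

*Case 2: $j$ is finer than $i$.* Then $r_j^*<4KR_i/\beta\le r_i^*/b$. By induction, $j$ owns a tiny candidate, so $F_j(U)\ge1-\theta$.

*Case 3: $j$ is coarser than $i$.* Goodness and $\beta\ge\alpha/w$ give

$$F_j(B(z,r))\le\frac{wr}{12KR_i}\qquad\text{for all }z,r.\tag{5}$$

So $j$ is not yet an owner, and $F_j(B(y_i,r_i^*))\le w/3$.

These cases show that test (a) passes. The core contains $B(\mu_i,R_i)$, and goodness gives $F_i(U)\le k\alpha\Lambda/(3b)=\gamma/9$. Therefore

$$F(\text{core}\setminus U)\ge w(1-\theta-\gamma/9)\ge(1-\gamma/4)w,$$

$$F(\text{ring}\setminus U)\le\theta+w/3\le w/2.$$

By Lemma 8, tests (b) and (c) pass, so the candidate is accepted. Lemma 12 gives it an owner, and the three cases exclude every $j\ne i$. □

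### 4.3 Proof of the Main Theorem

*Proof of Theorem 1.* With probability $1-\delta$, the conclusions of Lemmas 8 and 9 hold. By Lemmas 12 and 13, the accepted candidates are then in bijection with the components. Let $V_i$ be the set of points assigned to $(z_i,r_i)$, and draw $x$ from $F_i$.

Except with probability $2\theta$, the point $x$ lies in both $B(\mu_i,R_i)$ and $B(z_i,\Lambda r_i)$. Then $i$ is eligible, and by Eqn. 4 its score is at most $10KR_i$. Consider the other components.

- A distant $j$ has score more than $50K(R_i+R_j)-R_i-5KR_j>10KR_i$.
- A coarser $j$ has score at least $r_j$, which exceeds $12KR_i$ by Eqn. 5.
- A finer $j$ is eligible with probability $F_i(B(z_j,\Lambda r_j))\le\alpha\Lambda/(3\beta)\le\eta/(18k)$.

Hence $F_i(V_i)\ge1-2\theta-\eta/18\ge1-\eta$.

The algorithm draws $2m_Z+m_Y+m_X$ points and examines $O(m_Y^2\log\alpha)$ candidates. This gives the stated sample and time bounds. □

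### 4.4 Heavy Noise

We now analyze Algorithm 3. Components that are not heavy are counted as noise, which raises the noise rate to at most $\epsilon'=\epsilon+kw$. Below, $i$ and $j$ range over heavy components. Let $S_i$ be the set of points of $X$ drawn from $F_i$. Call $x$ *faithful to $i$* if $d(S(x),S_i)\le0.01$.

**Lemma 14.** *Assume the hypotheses of Theorem 2, and let $q$ be good. With probability $1-\delta/4$ over $X$,*

$$\sum_iw_iF_i(\{x:x\text{ is not faithful to }i\})=O(\epsilon').$$

*Proof.* Let $P_i$ be the restriction of $P$ to $S_i$. Balls are sublevel sets of polynomials of degree at most $2t$, so they have VC dimension at most $(n+1)^{2t}$. With probability $1-\delta/4$, the noise has $P$-mass at most $2\epsilon'$, and

$$|P_i(B)-w_iF_i(B)|\le w\theta/4\tag{6}$$

for every $i$ and every ball $B$, as well as for $B=\mathbb R^n$. Assume this event.

We first locate the values of $\rho$. Since $P(B(\mu_i,R_i))\ge w/2$, every $y$ satisfies

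$$\rho(y)\le q(y-\mu_i)+R_i.\tag{7}$$

For any $r$, a maximal disjoint family of balls $B(y,r)$ with $\rho(y)\le r$ has at most $2/w$ members. So $\{\rho\le r\}$ is covered by at most $2/w$ balls of radius $2r$. By goodness and Eqn. 6,

$$F_i(\rho\le2R_i/b)\le\theta,\qquad P_i(\rho\le2R_i/b)\le\theta.\tag{8}$$

Next we divide the noise among the components. Define the *territory*

$$T_i=\{y\in B(\mu_i,50KR_i):\rho(y)>2R_i/b^2\}.$$

If $j$ is distant from $i$, then $T_i$ misses $B(\mu_j,50KR_j)$ by goodness. The same holds if $j$ is finer than $i$, because Eqn. 7 gives $\rho\le51KR_j\le R_i/b^2$ on that ball. Hence the territories are disjoint, and $F_j(T_i)\le\theta$ in these two cases. If $j$ is coarser, goodness gives $F_j(B(\mu_i,50KR_i))\le5\alpha/\beta\le\theta$.

Applying Eqn. 6 to these balls and their complements, we get $\sum_{j\ne i}P_j(T_i)\le2\theta$. Let $N_i$ be the restriction of $P$ to the sample points in $T_i$ that are not in $S_i$, and let $\nu_i$ be its total mass. Then

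$$\sum_i\nu_i\le2\epsilon'+2k\theta\le3\epsilon'.$$

The components with $\nu_i>w_i/1000$ have total weight $O(\epsilon')$, and we discard them. Fix any other $i$.

Call $x$ *typical* if $x\in B(\mu_i,R_i)$ and $\rho(x)>2R_i/b$. The other points have $F_i$-mass at most $2\theta$. For typical $x$, the threshold $\rho(x)/b$ lies in $(2R_i/b^2,\,2R_i/b]$. By Eqns. 6 and 8, every ball $B=B(x,r)$ with $r\le40KR_i$ then satisfies

$$w_iF_i(B)-2\theta\le P_x(B)\le w_iF_i(B)+\theta+N_i(B).\tag{9}$$

In particular, $P_x(B(x,2R_i))\ge0.9w_i$ and $P_x(B(x,2KR_i))\le1.1w_i$. So $r=r(x)$ exists, and $0<\rho(x)\le r\le2R_i$.

Suppose that $F_i(B(x,Kr))\ge1/2$. Then Lemma 7 gives $F_i(B(x,20Kr))\ge1-2^{-10}$. Therefore

$$P(S_i\setminus S(x))\le2^{-10}w_i+2\theta,\qquad P(S(x)\setminus S_i)\le\nu_i.$$

Since $P(S_i)\ge w_i-\theta$, the point $x$ is faithful to $i$.

Call the remaining typical points *misled*. For a misled $x$, put $p=P_x(B(x,r))\ge w/2$. The definition of $r(x)$ and Eqn. 9 give $w_iF_i(B(x,Kr))\le3p$. Item 3 of Lemma 7 then gives

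$$w_iF_i(B(x,r))\le\frac{8}{K-1}\cdot3p\le p/4.$$

By Eqn. 9 again, $N_i(B(x,r))\ge p/2$. Consequently,

$$w_iF_i(B(x,5r(x)))\le6N_i(B(x,r(x))).$$

By the Vitali covering lemma, there is a disjoint family of these balls $B(x,r(x))$ whose fivefold dilates cover all misled points. Thus $w_iF_i(\text{misled})\le6\nu_i$. Summing over $i$ proves the lemma. □

*Proof of Theorem 2.* Assume the conclusions of Lemmas 9 and 14. Let $G_i$ be the set of points of $Y$ that are drawn from $F_i$ and are faithful to $i$. Call all other points of $Y$ *strays*, and let $s$ be their number. By Chernoff bounds, with probability $1-\delta/4$ we have $s=O(\epsilon'm_Y)$, and each component $i$ contributes at least $w_im_Y/2$ points to $Y$.

We identify each point $x$ with $S(x)$ and measure distances by $d$. The sets $S_i$ are at distance 1 from one another. So the sets $E_i$ of strays at distance less than $1/2$ from $S_i$ are disjoint. Call $i$ *strong* if $|G_i|>|E_i|$, and *weak* otherwise. Then $\sum_{i\text{ weak}}|G_i|\le s$.

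Let $i$ be strong. A point of $G_i$ has at least $|G_i|$ neighbors. A point whose distance from $S_i$ lies in $(0.03,0.4]$ has all its neighbors in $E_i$. Hence the first scanned point $y_i$ within $0.4$ of $S_i$ is in fact within $0.03$, and it has at least $|G_i|$ neighbors.

The point $y_i$ is kept, since all earlier points are more than $0.37$ away from it. Every other kept point is therefore more than $0.17$ from $S_i$. If $y_i$ is a center, it follows that every point faithful to $i$ is assigned to $y_i$.

Suppose that $\ell\ge1$ strong components are *missed*, meaning that $y_i$ is not a center. There are then $k$ centers and at most $k$ strong components, so at least $\ell$ centers are not of the form $y_j$. Each of them has at least $|G_i|$ neighbors for every missed $i$. Their neighbor sets are disjoint and avoid $G_j$ for every strong $j$. Hence $\sum_{i\text{ missed}}|G_i|\le2s$.

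Counting strays as well, the weak and missed components contribute at most $4s$ points to $Y$. Their total weight is thus at most $8s/m_Y=O(\epsilon')$. Every other heavy component has its own center. Adding the components that are not heavy and the mass in Lemma 14, the misclassified mass is $O(\epsilon+kw)$. For large $C_w$, this is at most $\eta+O(\epsilon)$.

The time bound follows from $(n+1)^{2t}\le4^tn^{2t}$ and $t\le\lceil\log(k/\eta)\rceil$. □

### 4.5 Lower Bounds

*Proof of Proposition 3.* For item 1, let $F_i$ have density proportional to $\exp(-\|x-\Delta e_i\|_1)$ on $\mathbb R^k$, and let $F_0$ be the centered version. Then $\sigma_i=\sqrt2$, and all pairs are distant with $\alpha=\Delta/2$. Suppose that $\sum_iF_i(V_i)\ge(1-\eta)k$. Since $F_i\le e^\Delta F_0$, we have $(1-\eta)k\le e^\Delta$. With indices taken cyclically, $F_{i+1}\ge e^{-2\Delta}F_i$, so

$$\eta k\ge\sum_iF_{i+1}(V_i)\ge e^{-2\Delta}(1-\eta)k.$$

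Together these give $3\Delta\ge\ln(9k/(16\eta))$. This fails when $\Delta=c\log(k/\eta)$ with $c$ small.

For item 2, take uniform distributions on $k+1$ unit intervals placed far apart, with equal weights. Declare one of them, chosen at random, to be the noise. The samples carry no information about this choice. In a partition into $k$ sets, each interval has at most one set containing more than half of it. If deleting one interval leaves $k$ intervals with distinct majority sets, then at most one other deletion does so too. The success probability is therefore at most $2/(k+1)\le2/3$.

For item 3, take the uniform distribution on $[0,1]$. Add uniform distributions on $k-1$ subintervals of length $4\eta/(k-1)$, with consecutive centers $1/(k-1)$ apart. This mixture has the stated separation. If each short component has error at most $\eta$, its set contains at least half of its interval. The long component then has error at least $2\eta$. □
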